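# Sharp Stability of $\ell_p$-Regularized Proximal SGD for GCN: Minimizer, Average and Last Iterate

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wei, Lv and Li (2023) train a single-layer graph convolutional network (GCN) by proximal SGD with an $\ell_p$ penalty. Their stability bound carries two factors that measure the Euclidean size $g$ of the aggregated features. For convex losses, the stability of the regularized minimizer depends only on the dual $\ell_q$ norm, which can be polynomially smaller. We determine how much of this gain the algorithm inherits. Let $1<p<2$, normalize the dual norm to one, and put $\Phi=\min\{g,1+g\sqrt{\eta n}\}$, where $\eta$ is the step size and $n$ the sample size. Up to regularization and logarithmic factors, the averaged iterate is $\Phi/n$-stable and the last iterate is $g\Phi/n$-stable. Our main result is a construction that attains both bounds within a factor $g^\varepsilon$, throughout the range of $\Phi$, by changing one label. In particular, neither Euclidean factor can be removed, and averaging can improve stability by a power of the dimension.

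## 1 Introduction

A GCN predicts the label of a node from a filtered sum of the features in its neighborhood. Since the work of Verma and Zhang [2019], stability bounds for these models have been expressed through the largest absolute eigenvalue $\lambda_G^{\max}$ of the filter and the largest Euclidean norm $g_e$ of a filtered sum. Liu et al. [2023] add the penalty $\lambda\|\mathbf w\|_p^p$ and handle it with a proximal step. Their Theorem 1 bounds the uniform stability of the last iterate by $\lambda_G^{\max}g_e/n$ times a geometric sum over the iterations.

There is a good reason to expect a much better bound. The penalty is strongly convex in the $\ell_p$ norm on bounded sets. For convex losses, the stability of the exact minimizer therefore depends on the features only through the dual norm $\ell_q$. A sum of $N$ distinct one-hot features has Euclidean norm $N^{1/2}$ but dual norm $N^{1/q}$, so a value of $p$ near $1$ almost cancels the effect of large degrees. Liu et al. point to this duality as a tool for stability analysis, although their bound remains Euclidean.

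This paper asks whether the dual norm can replace the two Euclidean factors. We assume that the aggregated features have $\ell_q$ norm at most $1$ and Euclidean norm at most $g$. Table 1 gives the answer.

| Output | $\eta n\ge1$ | $g^{-2}\le\eta n\le1$ | $\eta n=g^{-2}$ |
|---|---|---|---|
| Minimizer (classical upper bound) | $1/n$ | $1/n$ | $1/n$ |
| Averaged iterate | $g/n$ | $g\sqrt{\eta/n}$ | $1/n$ |
| Last iterate | $g^2/n$ | $g^2\sqrt{\eta/n}$ | $g/n$ |

*Table 1: Worst-case uniform stability for $\eta\le g^{-15/(2-p)}$, up to a factor $g^\varepsilon$ and powers of $1/\lambda$ and $\log T$, where $T$ is the number of steps.*

Our contributions are the following.

- We prove the upper bounds in the last two rows for the algorithm of Liu et al. with convex losses (Theorem 1). They grow only polylogarithmically with $T$.
- We prove matching lower bounds for every $1<p<2$ (Theorem 2). With $\lambda$ of order $1/\log g$, the last iterate can have stability at least $(\lambda_G^{\max}g_e)^{1-\varepsilon}/n$, while the minimizer of the same objective has stability $O(\log^2 g/n)$.
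- The construction has dimension $d$ with $g\asymp d^{1/p-1/2}$, the largest possible order of $g$. It separates the minimizer, the average and the last iterate by powers of $d$.

### 1.1 Additional Related Work

**Stability of SGD.** Hardt et al. [2016] introduced the coupling and nonexpansiveness argument on which our upper bounds build. The entry $g^2/n$ is what their argument gives under Euclidean strong convexity. Second-moment recursions for stability appear in Lei and Ying [2020], and Zhang et al. [2022] study the tightness of the Euclidean bounds. Bassily et al. [2020] prove lower bounds for nonsmooth losses, which apply equally to the last and averaged iterates. We know of no earlier polynomial separation between the stability of these two outputs for smooth convex losses with a convex penalty.

**Stability in non-Euclidean geometry.** The stability of regularized minimizers goes back to Bousquet and Elisseeff [2002] and, for $\ell_p$ penalties, to Wibisono et al. [2009]. Attia and Koren [2022] and Vary et al. [2024] obtain dimension-free stability in $\ell_p$ geometry by converging close to such a minimizer. Asi et al. [2021] show that mirror descent steps can be expansive, and Vansover-Hager et al. [2026] prove exponential sensitivity to initialization. Our effect is different: every step is nonexpansive in $\ell_2$, and the instability comes from moving a perturbation between sparse and dense directions.

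The idea of a chain of gates that passes energy to faster scales is familiar from Tao [2016]. The gap between time-averaged and pointwise estimates has an analogue in the regularity theory of non-autonomous parabolic equations [Fackler, 2017]. We use no result from either work.

## 2 Preliminaries and Methodology

Fix $1<p<2$ and $q=p/(p-1)$. Given a graph filter $\mathbf P$ and a feature matrix $\mathbf X$, the *aggregated feature* $\mathbf u\in\mathbb R^d$ of a node is its row of $\mathbf{PX}$. A single-layer GCN predicts $\sigma(\langle\mathbf u,\mathbf w\rangle)$. The loss on a sample $z=(\mathbf u,y)$ is
$$L_z(\mathbf w)=\varphi_y(\langle\mathbf u,\mathbf w\rangle),\qquad\varphi_y=\ell(y,\sigma(\cdot)).$$

**Assumption 1.** Each $\varphi_y$ is convex and nonnegative, $\varphi_y(0)\le1$, and both $\varphi_y$ and $\varphi_y'$ are $1$-Lipschitz. All training and test samples satisfy $\|\mathbf u\|_q\le1$ and $\|\mathbf u\|_2\le g$, where $g\ge1$.

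The sigmoid activation with cross-entropy loss meets the conditions on $\varphi_y$.

**Definition 1.** The uniform stability of an algorithm with output $\mathbf w_D$ is
$$\beta=\sup_{D,D',z}\big|\mathbb E L_z(\mathbf w_D)-\mathbb E L_z(\mathbf w_{D'})\big|,$$
where $D$ and $D'$ have $n$ samples and differ in one of them. The expectations are over the randomness of the algorithm.

The leave-one-out constant used by Liu et al. is at least $\beta/2$, so our lower bounds also apply to it.

### 2.1 The Regularized Minimizer

Let $\psi(x)=p\,\mathrm{sgn}(x)|x|^{p-1}$, applied coordinatewise to vectors. The next two facts are standard.

**Lemma 1.** *If $\|\mathbf w\|_p,\|\mathbf w'\|_p\le\rho$, then*
$$\langle\psi(\mathbf w')-\psi(\mathbf w),\mathbf w'-\mathbf w\rangle\ge p(p-1)\rho^{p-2}\|\mathbf w'-\mathbf w\|_p^2.$$

*Proof.* Put $\boldsymbol\delta=\mathbf w'-\mathbf w$. The left side equals $p(p-1)\int_0^1\sum_{j:\delta_j\ne0}\delta_j^2|w_j+s\delta_j|^{p-2}\,ds$. By Hölder's inequality, the integrand is at least $\|\boldsymbol\delta\|_p^2\|\mathbf w+s\boldsymbol\delta\|_p^{p-2}$. ∎

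**Proposition 1.** *Under Assumption 1, the minimizer of $\frac1n\sum_iL_{z_i}(\mathbf w)+\lambda\|\mathbf w\|_p^p$ has uniform stability at most $2/(p(p-1)\lambda^{2/p}n)$.*

*Proof.* Comparison with $\mathbf 0$ shows that the two minimizers have $\ell_p$ norm at most $\lambda^{-1/p}$. Subtract their optimality conditions and take the inner product with their difference $\boldsymbol\delta$. Convexity of the common losses and Lemma 1 give $p(p-1)\lambda^{2/p}\|\boldsymbol\delta\|_p^2\le2\|\boldsymbol\delta\|_p/n$. Finally, $L_z$ is $1$-Lipschitz in $\ell_p$. ∎

## 3 Regularized Stochastic Algorithm

Let $0<\lambda\le1$ and $0<\eta\le g^{-2}$. Fix an initial point with $\lambda\|\mathbf w_0\|_p^p\le1$, and let $\Pi$ be the Euclidean projection onto $\{\|\mathbf w\|_2\le\lambda^{-1/p}\}$. Step $t=0,\dots,T-1$ draws an independent uniform index $i_t\in[n]$ and computes
$$\mathbf v_t=\Pi\big(\mathbf w_t-\eta\nabla L_{z_{i_t}}(\mathbf w_t)\big),\qquad\mathbf w_{t+1}=\arg\min_{\mathbf w}\Big\{\tfrac12\|\mathbf w-\mathbf v_t\|_2^2+\eta\lambda\|\mathbf w\|_p^p\Big\}.\tag{3.1}$$
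This is the algorithm of Liu et al. with $B=1$ and $\lambda_t=\eta\lambda$. As in their analysis, the proximal problem is solved exactly, so that
$$\mathbf w_{t+1}+\eta\lambda\psi(\mathbf w_{t+1})=\mathbf v_t.\tag{3.2}$$
The proximal step thus applies the same odd, increasing, nonexpansive function to every coordinate.

The projection controls only the Euclidean norm, whereas Lemma 1 needs the $\ell_p$ norm. The following lemma, proved in Appendix II, supplies it.

**Lemma 2.** *Under Assumption 1, for every index sequence and every $t\le T$,*
$$\|\mathbf w_t\|_p^p\le\rho^p:=\lambda^{-1}+(\lambda p)^{-q}(1+\ln T).$$

We set $\mu=\lambda p(p-1)\rho^{p-2}$. Then $\mu\le2$ and $1/\mu\le C_p\lambda^{-1/(p-1)}(1+\ln T)^{2/p-1}$, where $C_p$ depends only on $p$.

## 4 Stability Bounds

Write $\beta_{\rm last}$ and $\beta_{\rm avg}$ for the uniform stability of $\mathbf w_T$ and of $\frac1T\sum_{t=1}^T\mathbf w_t$, and let
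$$\Phi=\min\{g,\ 1+g\sqrt{\eta n}\}.$$

**Theorem 1.** *Under Assumption 1, algorithm (3.1) satisfies*
$$\beta_{\rm avg}\le\frac{5\Phi}{\mu n},\qquad\beta_{\rm last}\le\frac{5g\Phi}{\mu n}.$$

For i.i.d. samples, uniform stability bounds the expected generalization gap [Hardt et al., 2016], so these are also generalization bounds. Our main result shows that their dependence on $g$, $\eta$ and $n$ is sharp as a statement about stability.

**Theorem 2.** *For every $p\in(1,2)$ and $\varepsilon\in(0,1)$ there are $M>1$ and $m_0$ with the following property. Let $m\ge m_0$ be an integer, and let*
$$g=M^m,\qquad\lambda=\frac1{4\cdot10^4M^2m},\qquad0<\eta\le g^{-15/(2-p)},\qquad n\ge\frac1{\eta g^2},\qquad T=\Big\lceil\frac{4m}\eta\Big\rceil.$$
*There are an instance satisfying Assumption 1, in dimension $d\le5g^{2p/(2-p)}$, and an initial point with $\lambda\|\mathbf w_0\|_p^p\le1$, for which*
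$$\beta_{\rm avg}\ge g^{-\varepsilon}\,\frac\Phi n,\qquad\beta_{\rm last}\ge g^{-\varepsilon}\,\frac{g\Phi}n.$$
*Both bounds are witnessed by the same two training sets, which differ in one label.*

Both theorems are proved in Appendix I, independently of the bounds of Liu et al.

**Remark 1 (Sharpness).** If $1/\eta$ is polynomial in $g$, then $1/\mu$ is polylogarithmic in $g$ for the parameters of Theorem 2. The two theorems then agree up to $g^{\varepsilon+o(1)}$. The run makes about $4m/(\eta n)$ passes over the data. Up to these lower-order factors, the last iterate gains nothing from the dual-norm bound in a single pass, and $N$ passes gain a factor $\min\{\sqrt N,g\}$. The remaining factor $g$ is removed by averaging.

**Remark 2 (The graph).** Represent each sample $(\mathbf u,y)$ by a separate clique of $\lceil g\rceil$ nodes, all with feature $\mathbf u/\lceil g\rceil$, and use the filter $\mathbf A+\mathbf I$. The node features have Euclidean norm at most $1$, and $\lambda_G^{\max}=\lceil g\rceil$, $g_e=g$. For $\eta n\ge1$, Theorem 2 shows that no power can be saved in the prefactor $\lambda_G^{\max}g_e/n$ of Liu et al. On the same instance, Proposition 1 gives the minimizer stability $O(\log^2g/n)$.

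## 5 The Hard Instance

### 5.1 Setup

**Parameters.** Let $\theta=1/p-1/2=1/2-1/q$. Choose an even integer $Q$ with $M:=Q^\theta\ge25^{2/\varepsilon}$. Put $J=4m$ and $\omega=\eta g^5$, so that $\lambda=1/(10^4JM^2)$. Throughout, $m$ is large in terms of $p$ and $\varepsilon$ only. In particular,
$$25^m\le g^{\varepsilon/2},\qquad\lambda\ge2/g,\qquad J\le\eta T\le2J,\qquad T\ge g^{15},\qquad\omega\le\omega^{2-p}\le g^{-10}.\tag{5.1}$$
Let $k$ be the least positive integer with $M^k\ge(\eta n)^{-1/2}$. The hypothesis on $n$ gives $k\le m$. Set $r=m-k$ and $K=r+m$, and define the *gains*
$$(G_0,\dots,G_r)=(M^m,M^{m-1},\dots,M^k),\qquad(G_{r+1},\dots,G_K)=(M,M^2,\dots,M^m).$$
We call the indices $1,\dots,r$ *early valves* and the indices $r+2,\dots,K$ *late valves*. For each valve let $H_i=\min\{G_{i-1},G_i\}$.

**Coordinates.** For $0\le i\le K$, take a separate block of $N_i=G_i^{1/\theta}$ coordinates. This number is a power of $Q$, hence even. Define two orthonormal vectors supported on the block,
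$$\mathbf s_i=N_i^{-1/2}(1,\dots,1),\qquad\mathbf f_i=N_i^{-1/2}(1,\dots,1,-1,\dots,-1).$$
Both have $\ell_q$ norm $1/G_i$. Each late valve has one further coordinate vector $\mathbf e_i$, its *timer*. For early valves we set $\mathbf e_i=\mathbf 0$ and $c_i=0$. The dimension is at most $4Q^m+m\le5g^{1/\theta}$. All iterates will have the form
$$\mathbf w=\sum_{i=0}^K\Big(\frac{\zeta_i}{G_i}\mathbf s_i+x_i\mathbf f_i\Big)+\sum_{i=r+2}^Kc_i\mathbf e_i.\tag{5.2}$$
The coordinates in block $i$ then take the two values $N_i^{-1/p}(\zeta_i\pm G_ix_i)$. We call $x_i$ the *mass* of the block.

**Samples.** The activation is the identity. The loss is $\varphi_y(s)=h(y-s)$, where $y\in\{0,1\}$ and $h(s)=\int_0^s\min\{1,t_+\}\,dt$ is the one-sided Huber function. Write
$$F_i=\big(H_i(x_{i-1}-x_i)-c_i\big)_+,\qquad F=(G_rx_r-Mx_{r+1})_+.$$

| Sample | $\mathbf u$ | $y$ | Effect of a gradient step |
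|---|---|---|---|
| Support $i$, $0\le i\le K$ | $G_i\mathbf s_i$ | $1$ | adds $\eta G_i^2(1-\zeta_i)_+$ to $\zeta_i$ |
| Valve $i$ | $\frac13\big(H_i(\mathbf f_i-\mathbf f_{i-1})+\mathbf e_i\big)$ | $0$ | moves $\eta H_iF_i/9$ from $x_{i-1}$ to $x_i$; if late, adds $\eta F_i/9$ to $c_i$ |
| Tap | $\sqrt\lambda\,(M\mathbf f_{r+1}-G_r\mathbf f_r)$ | $0$ | subtracts $\eta\lambda G_rF$ from $x_r$; adds $\eta\lambda MF$ to $x_{r+1}$ |
| Trigger | $g\mathbf f_0$ | $1$ | adds $\eta g(1-gx_0)_+$ to $x_0$ |

*Table 2: The samples. The effects are exact when $y-\langle\mathbf u,\mathbf w\rangle\le1$. Otherwise they are multiplied by a factor in $(0,1)$.*

Every sample satisfies Assumption 1. The supports, the valves and the tap form $2K+1\le J-1$ *ordinary types*. The set $D'$ consists of one trigger and $n-1$ ordinary samples, with at least $n/J$ copies of each type. This is possible because $n\ge J^2$. The set $D$ is obtained by changing the label of the trigger to $0$.

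**Initialization.** For each valve put $\tau_i=\lceil20T/H_i^2\rceil$, so that $\sqrt T\le\tau_i\le21T/H_i^2$. The sum of $2\tau_i$ over the early valves, and likewise over the late valves, is at most $42T/(M^2-1)\le T/14$. The *opening time* of a late valve is
$$t_i=T-\sum_{j=i}^K2\tau_j\ \ge\ \tfrac{13}{14}T.$$
Start from $\zeta_i=1$ and $x_i=0$. Let $c_i(0)$ be the number that $t_i$ scalar proximal steps send to $\omega$. The inverse of one such step is $c\mapsto c+\eta\lambda pc^{p-1}$, so $c_i(0)\le\omega+2\eta\lambda T\le1$. Hence $\|\mathbf w_0\|_p^p\le J\le1/\lambda$.

### 5.2 How the Instance Works

The following description is only a guide to the proof. The supports keep the block coordinates away from zero. There the penalty erodes mass at rate about $\lambda G_i^2$, while a valve moves mass at the faster rate $H_i^2/J$.

A trigger deposits mass about $\eta g$ in block $0$, where it would soon disappear. The early valves carry it to blocks of lower gain, until it survives about as long as the wait for the next trigger. The tap collects the effect of successive triggers in block $r+1$, where erosion is slow. This makes the average unstable.

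Meanwhile, the timers hold the late valves shut. Because $p<2$, the penalty has unbounded curvature at zero and extinguishes each timer abruptly. The late valves open in quick succession just before time $T$ and lift the stored mass to a block of gain $g$. This gives the last iterate its additional factor $g$.

## 6 Conclusion

For convex losses, we have determined up to $g^\varepsilon$ and regularization and logarithmic factors how far a dual-norm bound improves the stability of $\ell_p$-regularized proximal SGD. Many passes with a small step remove one Euclidean factor, and averaging removes the other.

The lower bound concerns uniform stability and does not assert a large generalization gap. It uses a chosen horizon and initial point, a polynomially small step size, and a loss whose derivative is Lipschitz but not differentiable. We have not determined whether the same exponents hold for zero initialization, for the logistic loss, or for $\eta$ close to $g^{-2}$.

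## Appendix I: Proof of the Theorems

### I.1 Proof of Theorem 1

Run the algorithm on two neighboring sets with the same indices. Let $\boldsymbol\Delta_t$ be the difference of the iterates, and put
$$a_t=\|\boldsymbol\Delta_t\|_2\le b_t=\|\boldsymbol\Delta_t\|_p,\qquad\kappa=\eta\mu\le2.$$
Subtract the two copies of (3.2), take squared norms, and apply Lemmas 1 and 2. This gives
$$a_{t+1}^2+2\kappa b_{t+1}^2\le\|\mathbf v_t'-\mathbf v_t\|_2^2.\tag{I.1}$$
If the two runs draw the same sample, the right side is at most $a_t^2$. Indeed, the projection is nonexpansive, and so is a gradient step of size $\eta\le g^{-2}$ on a convex $g^2$-smooth function.

The runs draw different samples with probability $1/n$, independently of the past. The gradient difference then has $\ell_q$ norm at most $2$ and Euclidean norm at most $2g$. In this case the right side of (I.1) is at most
$$\min\big\{(a_t+2\eta g)^2,\ a_t^2+4\eta b_t+4\eta^2g^2\big\}.\tag{I.2}$$

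*First moments.* For $0\le a\le b$ we have $(a+\kappa b/2)^2\le a^2+2\kappa b^2$. The first bound in (I.2) therefore gives
$$\mathbb Ea_{t+1}+\tfrac\kappa2\mathbb Eb_{t+1}\le\mathbb Ea_t+2\eta g/n.$$
Summation yields $\frac1T\sum_{t=1}^T\mathbb Eb_t\le4g/(\mu n)$. Induction, using $b_{t+1}\ge a_{t+1}$, yields $\mathbb Ea_T\le4g/(\mu n)$.

*Second moments.* Let $V_t=\mathbb E[a_t^2+\kappa b_t^2]$. Use the second bound in (I.2) together with $4\eta b_t/n\le\kappa b_t^2+4\eta^2/(\kappa n^2)$. We obtain
$$V_{t+1}+\kappa\mathbb Eb_{t+1}^2\le V_t+\kappa\nu^2,\qquad\nu^2=\frac{4(1+\mu\eta ng^2)}{(\mu n)^2}.$$
Summation yields $\frac1T\sum_{t=1}^T\mathbb Eb_t^2\le\nu^2$. Since $V_{t+1}\le3\mathbb Eb_{t+1}^2$, induction yields $V_T\le3\nu^2$. Also $\sqrt3\,\nu\le5(1+g\sqrt{\eta n})/(\mu n)$, because $\mu\le2$.

Thus both $\mathbb Ea_T$ and $\frac1T\sum_t\mathbb Eb_t$ are at most $5\Phi/(\mu n)$. The theorem follows because $L_z$ is $g$-Lipschitz in $\ell_2$ and $1$-Lipschitz in $\ell_p$. ∎

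### I.2 Proof of Theorem 2

We use five lemmas, proved in Appendix II. The first shows that no index sequence can cancel the effect of another.

**Lemma 3.** *For every index sequence, the iterates have the form (5.2) with all $c_i\ge0$. All masses are zero in the run on $D$ and nonnegative in the run on $D'$. The same holds if the projection is omitted.*

From now on we consider the run on $D'$. Call an index sequence *regular* if both of the following hold:

1. The trigger is drawn at most $g^3$ times.
2. Every interval of $l\ge\sqrt T$ consecutive steps contains at least $l/(2J)$ draws of each ordinary type.

**Lemma 4.** *For a regular sequence, the projection is inactive and the effects in Table 2 are exact. Moreover:*

*(a) We have $\sum_ix_i\le\omega/g$, and each proximal step multiplies $x_i$ by a factor in $[1-8\eta\lambda G_i^2,\,1]$.*

*(b) A late valve $i$ moves no mass at steps $t\le t_i$, and $c_i(t)\le\eta/g^2$ for $t\ge t_i+\tau_i$.*

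For a valve $i$, define its downstream mass by $S_i=x_i+\dots+x_r$ if it is early and $S_i=x_i$ if it is late. Each valve passes on a fixed fraction of the mass. It is essential that this fraction does not depend on $M$.

**Lemma 5.** *Consider a regular sequence, a valve $i$ and a time $t\le T-2\tau_i$, with $t=t_i$ if $i$ is late. If $x_{i-1}(t)+S_i(t)\ge a\ge\eta/g^2$, then $S_i(t+2\tau_i)\ge a/5$.*

Let $W=\lceil T/G_r^2\rceil$. Let $U$ be the union of the sets $\{t,\dots,t+W-1\}$ over the steps $t<T/2$ that draw the trigger. Put
$$A=\tfrac12\,5^{-r}\eta g,\qquad X=\lambda G_rA\,|U|/T.$$

**Lemma 6.** *For a regular sequence, $\frac1T\sum_{t=1}^Tx_{r+1}(t)\ge X/4$ and $x_K(T)\ge5^{-m}X$.*

**Lemma 7.** *If $\mathcal R$ is the event that the sequence is regular, then $\mathbb E[\mathbf 1_{\mathcal R}|U|]\ge T/(16\eta nG_r^2)$.*

We now finish the proof. The choice of $k$ gives $G_r\le M\max\{1,(\eta n)^{-1/2}\}$. Since $g\sqrt{\eta n}\ge1$, it follows that $g/G_r\ge\Phi/(2M)$. By Lemma 7,
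$$\mathbb E[\mathbf 1_{\mathcal R}X]\ge\frac{\lambda5^{-r}g}{32nG_r}\ge\frac{\lambda5^{-m}}{64M}\cdot\frac\Phi n.$$

The test sample $(G_i\mathbf f_i,1)$ satisfies Assumption 1 and has loss $h(1-G_ix_i)$. By Lemma 3, this loss equals $h(1)$ on $D$ and never exceeds $h(1)$ on $D'$. On $\mathcal R$ we have $G_ix_i\le\omega\le1$, so the difference is at least $G_ix_i/2$. These statements hold for both outputs.

Take $i=r+1$ for the average and $i=K$ for the last iterate. Lemma 6 gives
$$\beta_{\rm avg}\ge\frac{\lambda5^{-m}}{512}\cdot\frac\Phi n,\qquad\beta_{\rm last}\ge\frac{\lambda25^{-m}}{128M}\cdot\frac{g\Phi}n.$$
Finally, $25^{-m}\ge g^{-\varepsilon/2}$ by (5.1), and $\lambda/512\ge\lambda/(128M)\ge g^{-\varepsilon/2}$ for large $m$. ∎

## Appendix II: Proof of the Lemmas

### II.1 Proof of Lemma 2

Let $\boldsymbol\xi_s$ be the gradient used at step $s$, so that $\|\boldsymbol\xi_s\|_q\le1$. The projection does not increase the absolute value of any coordinate. Hence (3.2) gives
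$$|w_{s+1,j}|+\eta\lambda p|w_{s+1,j}|^{p-1}\le|w_{s,j}|+\eta|\xi_{s,j}|.$$
Fix $t\ge1$ and define
$$\xi_j^*=\max_{1\le l\le t}\frac1l\sum_{s=t-l}^{t-1}|\xi_{s,j}|,\qquad B_j=\max\Big\{|w_{0,j}|,\ \big(\xi_j^*/(\lambda p)\big)^{1/(p-1)}\Big\}.$$
Suppose that $|w_{t,j}|>B_j$, and let $t-l$ be the last earlier time at which this coordinate had absolute value at most $B_j$. Summing over the intervening steps gives
$$|w_{t,j}|\le B_j+\eta l\,(\xi_j^*-\lambda pB_j^{p-1})\le B_j,$$
a contradiction. Therefore $\|\mathbf w_t\|_p^p\le\|\mathbf w_0\|_p^p+(\lambda p)^{-q}\sum_j(\xi_j^*)^q$.

By Jensen's inequality, $(\xi_j^*)^q\le\sum_{l=1}^t|\xi_{t-l,j}|^q/l$. The sum over $j$ is thus at most $1+\ln T$. ∎

### II.2 Proof of Lemma 3

Every operation keeps the iterate constant on each half of each block, which is the form (5.2). The projection and the proximal step preserve signs and the order of the two values in a block. They therefore preserve each of the conditions $c_i\ge0$, $x_i\ge0$ and $x_i=0$.

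Gradient steps never decrease a timer. When masses and timers are nonnegative, a valve removes at most $\eta H_i^2x_{i-1}/9\le x_{i-1}$ from its source, and the tap removes at most $\eta\lambda G_r^2x_r\le x_r$. So masses stay nonnegative.

When all masses vanish, the valves, the tap and the sample $(g\mathbf f_0,0)$ have zero gradient. Supports do not change masses in a gradient step. Hence the masses remain zero on $D$. ∎

### II.3 Proof of Lemma 4

We analyze the iteration without projection and show at the end that it coincides with (3.1).

*Total mass.* Valves conserve mass. The tap does not increase it, since $M\le G_r$. Neither does the proximal step, since it is nonexpansive in each coordinate. Each trigger adds at most $\eta g$. Thus $\sum_ix_i\le\eta g^4=\omega/g$, both before and after each proximal step. In particular $F_i,F\le\omega$, and Table 2 is exact for the valves, the tap and the trigger.

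*Supports and erosion.* Fix a block and drop its index. We prove by induction that $\zeta\in[1/2,1]$, which makes Table 2 exact for the supports as well. Suppose this holds up to time $t$. Since $\eta G^2\le1$, it also holds after each gradient step up to step $t$, and then $\alpha_\pm:=\zeta\pm Gx\in[3/8,9/8]$.

Because $N^{(2-p)/p}=G^2$, the values $\alpha'_\pm$ after the proximal step satisfy
$$\alpha'_\pm+\eta\lambda pG^2(\alpha'_\pm)^{p-1}=\alpha_\pm.$$
Hence $0\le\alpha_\pm-\alpha'_\pm\le3\eta\lambda G^2$ and $\alpha'_\pm\ge1/4$. In particular $\zeta(t+1)\le1$. By the mean value theorem, the proximal step divides $x$ by $1+\eta\lambda p(p-1)G^2\alpha^{p-2}$ for some $\alpha\ge1/4$. This gives the factor claimed in (a).

Let $t+1-l$ be the last time, up to $t+1$, at which $\zeta\ge3/4$. Every support draw at a later step adds at least $\eta G^2/4$ to $\zeta$. By regularity there are at least $(l-1-\sqrt T)/(2J)$ such draws. Since $3\lambda\le1/(8J)$,
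$$\zeta(t+1)\ge\frac34-3\eta\lambda G^2l+\frac{\eta G^2(l-1-\sqrt T)}{8J}\ge\frac34-\eta g^2\sqrt T\ge\frac12.$$
This completes the induction.

*Timers.* While $c_i\ge\omega$ we have $F_i=0$, and only the proximal step changes $c_i$. By the choice of $c_i(0)$, this is the situation through time $t_i$, and $c_i(t_i)=\omega$. Afterwards,
$$c_i(t+1)+\eta\lambda p\,c_i(t+1)^{p-1}\le c_i(t)+\eta\omega.$$
If $c_i(t+1)>\eta/g^2=\omega/g^7$, then (5.1) gives $\lambda p\,c_i(t+1)^{p-1}\ge\lambda\omega^{p-1}g^{-7}\ge2g^2\omega$. Consequently
$$c_i(t+1)\le\max\{\eta/g^2,\ c_i(t)-\eta g^2\omega\}.$$
Since $\eta g^2\tau_i\ge1$, statement (b) follows.

*Projection.* After a gradient step, each block contributes at most $(9/8)^2$ to the $p$-th power of the $\ell_p$ norm, and each timer contributes at most $1$. The total is at most $J\le1/\lambda$. As $\|\cdot\|_2\le\|\cdot\|_p$, the projection would leave this vector unchanged. ∎

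### II.4 Proof of Lemma 5

Consider the $2\tau_i$ steps starting at time $t$. All blocks counted in $x_{i-1}+S_i$ have gain at most $MH_i$. Valves move mass only to higher indices. If $i$ is late, valve $i+1$ is shut during these steps or does not exist. If $i$ is early, the tap removes at most a fraction $\eta\lambda G_r^2$ of $x_r$ per step.

By Lemma 4(a), each of the sums $x_{i-1}+S_i$ and $S_i$ therefore loses at most a fraction $\gamma=9\eta\lambda M^2H_i^2$ per step. We have
$$2\tau_i\gamma\le756J\lambda M^2<0.1.$$
So each sum retains at least $0.9$ of any mass that it holds or receives during these steps. In particular, $x_{i-1}+S_i\ge0.9a$ throughout.

If $S_i\ge a/4$ at some time, its final value is at least $0.9a/4\ge a/5$, as required.

Otherwise $x_{i-1}-x_i\ge(x_{i-1}+S_i)-2S_i\ge0.4a$ throughout. In the last $\tau_i$ steps, Lemma 4(b) gives $c_i\le\eta/g^2\le0.1H_ia$, so that $F_i\ge0.3H_ia$. These steps contain at least $\tau_i/(2J)$ draws of valve $i$. Together they move mass at least
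$$\frac{\tau_i}{2J}\cdot\frac{\eta H_i^2a}{30}\ge\frac a3.$$
The final value of $S_i$ is then at least $0.3a$, a contradiction. ∎

### II.5 Proof of Lemma 6

We may assume that $U\ne\emptyset$. Let $\Lambda=\sum_{i=1}^r2\tau_i\le T/14$.

*Descent.* A trigger at step $t<T/2$ gives
$$x_0(t+1)\ge(1-\omega)(1-8\eta\lambda g^2)\eta g\ge\tfrac34\eta g.$$
Apply Lemma 5 successively to the early valves. All amounts involved exceed $A\ge\eta/g^2$, and we obtain $x_r(t+1+\Lambda)\ge\frac34\,5^{-r}\eta g$.

In the next $W$ steps, the tap and the proximal steps remove at most a fraction $9\eta\lambda G_r^2W\le36J\lambda<0.1$ of this mass. Thus $x_r\ge A$ at every time in the shifted set $U'=U+1+\Lambda$. This set lies below $2T/3-1$ and is a disjoint union of intervals, each of length at least $W\ge\sqrt T$.

*Storage.* Until time $t_{r+2}$, block $r+1$ loses mass only through proximal steps. Since $8\eta\lambda M^2T<0.1$, it retains at least $0.9$ of what it receives. We claim that
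$$x_{r+1}(t)\ge X\qquad\text{for }2T/3\le t\le t_{r+2}.\tag{II.1}$$
If $Mx_{r+1}\ge G_rA/2$ at some time in $U'$, then in this range
$$x_{r+1}(t)\ge0.45\,G_rA/M\ge\lambda G_rA\ge X.$$
Otherwise $F\ge G_rA/2$ throughout $U'$. By regularity, $U'$ contains at least $|U|/(2J)$ draws of the tap. Using $\eta/J\ge1/T$, we get
$$x_{r+1}(t)\ge0.9\cdot\frac{|U|}{2J}\cdot\frac{\eta\lambda MG_rA}2\ge X.$$
This proves (II.1). Its range contains at least $T/4$ integers, which gives the first assertion.

*Ascent.* Since $|U|\ge T/G_r^2$, we have $X\ge\lambda A/G_r\ge\lambda5^{-m}\eta/2$. By (5.1), $5^{-m}X\ge\eta/g^2$. We may therefore apply Lemma 5 successively to the $m-1$ late valves, starting from (II.1) at time $t_{r+2}$. The last application ends at time $T$ and gives $x_K(T)\ge5^{-m}X$. ∎

### II.6 Proof of Lemma 7

There are at least $T/4$ integers $s$ with $W-1\le s<T/2$. Such an $s$ lies in $U$ exactly when one of the steps $s-W+1,\dots,s$ draws the trigger. Since $W\ge1/(\eta G_r^2)$ and $\eta nG_r^2\ge1$,
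$$\Pr(s\in U)=1-(1-1/n)^W\ge\tfrac12\min\{1,W/n\}\ge\frac1{2\eta nG_r^2}.$$
It remains to show that $\Pr(\mathcal R\mid s\in U)\ge1/2$.

Condition on the position of the first trigger in this window. The other steps remain independent. Each draws the trigger with probability at most $1/n$, and any given ordinary type with probability at least $1/J$.

The expected number of triggers is at most $1+T/n\le1+2Jg^2$. By Markov's inequality, the first regularity condition fails with probability at most $1/4$ for large $m$.

In an interval of length $l\ge\sqrt T$, a given type has expected count at least $3l/(4J)$. By Hoeffding's inequality and a union bound, the second condition fails with probability at most $JT^2\exp(-\sqrt T/(8J^2))$. Since $T\ge g^{15}$ and $J\le\ln T$, this too is at most $1/4$ for large $m$.

Summing $\Pr(\mathcal R\cap\{s\in U\})$ over $s$ proves the lemma. ∎
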